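# Split-and-Conquer Without Conditions on the Subsets: The Oracle Property in One Pass over Arbitrarily Divided Data

Claude

*Autonomous unpublished manuscript*

**Summary.** Chen and Xie (2014) proved an oracle property for split-and-conquer estimation in sparse generalized linear models. Their theorem needs each subset to identify the model by itself, and its conditions tighten as the number of subsets grows. We remove every condition on the subsets. For a fixed design with $n$ rows, $p$ columns and $s$ active variables, the rows may be divided and ordered in any way that does not depend on the responses, and each row is read once. Up to logarithmic factors, storage for $sp$ numbers gives sign consistency and equivalence to the whole-data estimator in $L_2$ norm. Storage for $s^2p$ numbers gives the efficient normal limit at the whole-data signal strength. Order $sp$ bits are necessary, even with two subsets. A second scheme runs in polynomial time, keeps roughly $\sqrt n$ rows when $s$ is fixed, and allows summaries to be merged along any tree. If the split may depend on the responses, order $p^s$ bits can be necessary.

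**Key Words** Generalized linear models, Mergeable summaries, One-pass estimation, Oracle property, Penalized regression, Worst-case partitions

## 1. Introduction

Let $y_1,\dots,y_n$ be independent responses with densities

$$c(y_i)\exp[\{y_i\theta_i-b(\theta_i)\}/\phi],\qquad \theta_i=x_i^T\beta .$$

The $n\times p$ design $X$ is fixed and has rows $x_i^T$. The true parameter $\beta^0$ has support $\mathcal A$ of size $s$, and its smallest nonzero magnitude is $\beta_*$. Up to constants, the negative log-likelihood is

$$L(\beta)=\sum_{i=1}^n b(x_i^T\beta)-y^TX\beta. \tag{1}$$

Chen and Xie (2014) divide the data into $K$ subsets, fit a penalized regression to each, and combine the fits by voting and weighted averaging. Their Theorem 2 gives selection consistency, the rate $\sqrt{s/n}$, and the normal limit of the whole-data estimator. It requires subsets of comparable size, each well conditioned on $\mathcal A$. It also requires $\beta_*\gg\sqrt{Ks/n}$, with $Ks=o(\sqrt n)$ for the rate and $K^2s^3=o(n)$ for normality.

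Large datasets usually arrive already divided, by site or by date, and reshuffling them means moving all the data. A subset may then fail to identify $\beta^0$ however large it is. In the cargo application of Chen and Xie, two of the seven daily fits find less than 30% of the active variables.

We show that conditions on the whole dataset are enough. The table compares the requirements; the last column uses our larger storage budget.

| | Chen and Xie, Theorem 2 | This paper |
|---|---|---|
| Design conditions | on every subset | on the whole design |
| Subset sizes | comparable | arbitrary, $1\le K\le n$ |
| Signal | $\beta_*\gg\sqrt{Ks/n}$ | $\beta_*\gg\sqrt{\log p/n}$ |
| Normal limit | $K^2s^3=o(n)$ | $s^2=o(n)$ |

The idea is that a subset need only estimate its own linear predictors. Suppose a subset of size $n_k$ has fitted values $t_i$ with total squared error $E$. Its score is

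$$\sum_i x_i\{y_i-b'(t_i)\}+\sum_i x_i\{b'(t_i)-b'(x_i^T\beta)\}.$$

The first sum is a single vector. The second can be estimated without bias from $m$ sampled rows, with variance $O(n_kE/m)$ per coordinate at $\beta^0$. The score itself has variance of order $n$, so the total loss is negligible once $m\gg E$. We achieve $E$ of order $s$, up to logarithms, for any ordering of the rows and without storing the subset.

Much later work relaxes the restriction on $K$. Lee et al. (2017) and Battey et al. (2018) average debiased estimators, for $K$ up to about $\sqrt n/s$. Fonseca and Nadler (2023) sharpen the voting step. Renewable estimators process batches in sequence (Luo and Song, 2020), and Gao et al. (2026) remove the limit on the number of batches for the lasso. Steinhardt et al. (2014) study sparse regression in a stream with little memory. To our knowledge, all these analyses need the parts of the data to resemble the whole or to be well conditioned individually. Wang et al. (2017) and Jordan et al. (2019) correct a surrogate loss by the global gradient at a common pilot, which takes further rounds.

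Worst-case inputs are handled by coresets (Munteanu et al., 2018) and polynomial approximate sufficient statistics (Huggins et al., 2017). Our Theorem 4 shows that no summary valid for arbitrary data can reach the accuracy needed here at our size. We know of no earlier oracle property for arbitrary partitions with one pass and storage nearly linear in $p$ and polylogarithmic in $n$.

Several ingredients are borrowed. The decomposition above is the difference estimator of survey sampling (Särndal et al., 1992), used for likelihoods by Quiroz et al. (2019). Merging by levels is due to Bentley and Saxe (1980); see also Agarwal et al. (2013). Our forecaster combines exponential weights over sparse vectors (Gerchinovitz, 2013), the second-order weights of Koolen and van Erven (2015), and a norm sketch in the manner of Alon et al. (1999).

Section 2 defines the two schemes. Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Appendix.

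## 2. Split-and-conquer by corrected thinning

Let $\Theta$ be a known compact interval, interior to the natural parameter space, that contains all $\theta_i^0=x_i^T\beta^0$. We continue $b$ outside $\Theta$ with $b''$ constant on each side. Then $0<\sigma_-\le b''\le\sigma_+$ and $b''$ is Lipschitz. Lemma A4 shows that this does not alter the oracle maximum likelihood estimator, with probability tending to one.

A *summary* consists of some rows $x_i$ with weights $w_i$, and a vector $g\in\mathbb R^p$. It defines the convex loss

$$\tilde L(\beta)=\sum_i w_i\,b(x_i^T\beta)-g^T\beta .$$

An observation enters with weight 1 and adds $y_ix_i$ to $g$. Summaries are added by pooling their rows and adding their vectors.

To *halve* row $i$ at a fitted value $t$, toss a fresh fair sign $\xi$ and set

$$g\leftarrow g+\xi w_i b'(t)x_i,\qquad w_i\leftarrow(1+\xi)w_i .$$

A row of weight zero is deleted. If $w$ is the weight before the toss, the gradient changes by

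$$\xi w\{b'(x_i^T\beta)-b'(t)\}x_i. \tag{2}$$

Both schemes use a budget $m$ for the number of rows.

**Scheme 1 (one pass in each subset).** Subset $k$ reads its $n_k$ rows in the given order. It forecasts $t_i\in\Theta$, enters observation $i$, and halves it at $t_i$ up to $\lceil\log_2(n_k/m)\rceil_+$ times. The $K$ summaries are then added. One computer reading all the data in sequence is the case $K=1$.

The forecaster works as follows. Let $\mathcal H$ be the set of vectors with at most $s$ nonzero entries, each a multiple of $n^{-2}$ in $[-n,n]$. An upper bound may replace $s$, here and in the storage bounds. Put

$$H=\log(n^4|\mathcal H|),\quad \Gamma=C_\Gamma\log n,\quad \gamma=\frac{\sigma_-}7,\quad \eta=\frac{\gamma}{4\Gamma^2},\quad r=\lceil C_0H\rceil,\quad q=\frac r{4\eta\gamma}.$$

The constants $C_\Gamma$ and $C_0$ are large and depend only on the family, $\Theta$ and a bound on $\phi$. Note that $H=O(s\log(np))$.

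After step $i$, draw $\zeta_i\sim N(0,I_r/r)$ independently. With $d_i(\beta)=x_i^T\beta-t_i$, define

$$Z_i(\beta)=\sum_{l\le i}d_l(\beta)\{y_l-b'(t_l)\},\qquad \hat Q_i(\beta)=\Big\|\sum_{l\le i}d_l(\beta)\zeta_l\Big\|_2^2,$$

$$\omega_i(\beta)=\exp[\eta\{Z_i(\beta)-\gamma\hat Q_i(\beta)\}]\;\mathbf 1\{\hat Q_i(\beta)\le q\}.$$

Since $d_l$ is affine in $\beta$, all these weights can be recomputed from $(r+1)(p+1)$ running sums. Let $[d]$ denote $d$ clipped to $\pm1/(2\eta\Gamma)$, and put

$$F_i(t)=\sum_{\beta\in\mathcal H}\omega_{i-1}(\beta)\,[x_i^T\beta-t].$$

The forecast $t_i$ is the smallest zero of $F_i$ in $\Theta$. If there is none, it is the right endpoint when $F_i>0$ and the left endpoint when $F_i<0$.

**Scheme 2 (merging along any tree).** Let $R\ge\max(1,\|\beta^0\|_1)$ be known. A *block of level $l$* is a summary that accounts for exactly $2^lm$ observations. A computer holds fewer than $m$ loose observations and at most one block of each level.

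When it receives an observation, or the holdings of another computer, it packs any $m$ loose observations into a block of level 0. Whenever two blocks have the same level $l$, it adds them and minimizes their loss over $\|\beta\|_1\le R$ to obtain $\check\beta$. It then halves each row once at $x_i^T\check\beta$, which gives a block of level $l+1$. At the end, the remaining blocks and loose observations are added.

**The combined estimator.** We apply the multi-stage lasso of Zhang (2013) to the final loss. Starting from $S=\emptyset$, repeat $\lceil\log_2n\rceil+2$ times:

$$\hat\beta\in\arg\min_\beta\Big\{\tilde L(\beta)/n+\lambda\sum_{j\notin S}|\beta_j|\Big\},\qquad S\leftarrow\{j:|\hat\beta_j|>\tau\}. \tag{3}$$

The last iterate is $\hat\beta^{(c)}$. The same algorithm applied to $L$ gives the whole-data estimator $\hat\beta^{(a)}$.

## 3. Theoretical results

The partition, the order of the rows and the merging tree are arbitrary. They may depend on $X$ and $\beta^0$, but not on the responses or on the random draws of the schemes. We take $p\ge2$ and $\phi$ fixed, and write $a\ll a'$ for $a=o(a')$.

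### 3.1. Sign consistency

Define

$$m_0=\begin{cases}s\log(np)\log^3n&\text{for Scheme 1},\\ s\log(np)\log^3n+R\sqrt{n\log(np)}&\text{for Scheme 2},\end{cases}\qquad \epsilon_n=\sqrt{m_0/m}.$$

None of the following conditions refers to the subsets.

- **B1** $|x_{ij}|\le1$, and all $\theta_i^0$ lie in a fixed compact subinterval of the interior of $\Theta$.
- **B2** For a constant $\kappa>0$, $\|Xv\|_2^2\ge\kappa n\|v\|_2^2$ whenever $\|v\|_1\le4\sqrt s\,\|v\|_2$.
- **B3** $s=o(\sqrt n)$ and $m\gg m_0$.

B1 and B2 imply $\|\beta^0\|_2=O(1)$, so $R=O(\sqrt s)$ is always admissible.

**Theorem 1.** *Assume B1–B3 and*

$$\sqrt{\log p/n}+\epsilon_n\sqrt{s/n}\ll\lambda\ll\tau\ll\beta_*. \tag{4}$$

*Then, for either scheme and any $1\le K\le n$, $\operatorname{sgn}(\hat\beta^{(c)})=\operatorname{sgn}(\beta^0)$ with probability tending to one.*

With any $m\gg m_0$, tuning parameters satisfying (4) exist when $\beta_*\gg\sqrt{(s+\log p)/n}$. With $m\gg sm_0$, they exist when $\beta_*\gg\sqrt{\log p/n}$.

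### 3.2. Oracle property

Let $\Sigma=\operatorname{diag}\{b''(\theta_i^0)\}$ and $B=X_{\mathcal A}^T\Sigma X_{\mathcal A}$.

**Theorem 2.** *Assume the conditions of Theorem 1.*

*(i) We have $\|\hat\beta^{(c)}-\hat\beta^{(a)}\|_2=O_p(\epsilon_n\sqrt{s/n})$ and $\|\hat\beta^{(c)}-\beta^0\|_2=O_p(\sqrt{s/n})$.*

*(ii) If $m\gg sm_0$, then $\|\hat\beta^{(c)}-\hat\beta^{(a)}\|_2=o_p(n^{-1/2})$. Moreover, for matrices $D$ with a fixed number of rows and $DD^T\to G$,*

$$DB^{1/2}(\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A})\xrightarrow{\ D\ }N(0,\phi G).$$

Chen and Xie state their result for a local optimizer of a penalized likelihood. With probability tending to one, our $\hat\beta^{(c)}$ is a strict local minimizer of $\tilde L/n$ plus the SCAD or MCP penalty at level $\lambda$. The same holds for $\hat\beta^{(a)}$ and $L/n$. If such local minimizers are all one wants, the proofs need B2 only for $v$ supported on $\mathcal A$.

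### 3.3. Lower bounds

In the next two theorems there are two subsets. The first sends a message of $\ell$ bits, computed from its own rows and responses, and the second is seen in full. This covers one-round procedures. It also covers one-pass procedures, whose memory serves as the message. Shared randomness is allowed.

**Theorem 3.** *Let $[-1,1]$ be interior to $\Theta$. Suppose $s\ge2$, $p\ge2s$, $s^2\log p=o(n)$, and $n$ is even and large. There is a family of pairs $(X,\beta^0)$ satisfying B1, B2 with $\kappa=1/9$, and $\beta_*\ge1/(12s)$, with the following property. Any procedure that recovers $\operatorname{sgn}(\beta^0)$ with probability at least $3/4$ for every pair has $\ell\ge sp/24$.*

If also $s^3=o(n)$, Theorem 1 applies to this family with any $m\gg m_0$. Scheme 1 therefore has the optimal size for sign consistency, up to logarithms. Messages of length $O(p)$, such as debiased estimators, are too short when $s$ is large. The bounds of Braverman et al. (2016) for sparse regression are of order at most $p$ per machine.

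The independence of the split from the responses cannot be dropped.

**Theorem 4.** *Consider logistic regression with a fixed even $s$, $p\to\infty$ and $n=p^{2s}$. There is a distribution of $(X,\beta^0)$, with $\beta_*$ constant and B1–B2 holding with probability tending to one, and a split depending on the responses, with the following property. Any estimator within $o_p(n^{-1/2})$ of the maximum likelihood estimator on $\mathcal A$ requires $\ell\ge c_sp^s$.*

### 3.4. Computing issues

In Scheme 1 the number of rows kept by a subset is binomial with mean at most $m$. The same is true of each block in Scheme 2. Since $m\gg\log n$, Chernoff's bound shows that all these counts are at most $2m$, with probability tending to one.

A computer running Scheme 1 thus stores $O(mp)$ real numbers, including the forecaster. If $K$ subsets run in parallel, the combining computer receives at most $2Km$ rows. In Scheme 2, no computer ever stores more than $O(mp\log n)$ numbers, whatever $K$ is.

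Rounding each transmitted $g$ in Scheme 1 to multiples of $1/n$ changes the final gradient by at most 1 per coordinate, which does not affect the proofs. Hence a message takes $O(mp\log n)$ bits when the covariates have $O(\log n)$ bits, as they do in Theorem 3.

Scheme 2 solves only convex programs. The forecaster in Scheme 1 enumerates $\mathcal H$, so its running time is exponential in $s$.

## 4. Discussions

Under B1–B3, the division of the data need not affect the first-order behavior of the estimator. The cost is a longer summary than that of Chen and Xie, and Theorem 3 shows that this cost is unavoidable for arbitrary partitions.

The results have limits. We assume bounded covariates and linear predictors, and the summaries contain raw covariate rows. Working memory is counted in real numbers. We report no numerical study.

Three questions remain open: whether $sp$ rather than $s^2p$ numbers suffice for Theorem 2(ii), whether the size of Scheme 1 can be reached in polynomial time, and whether it can be reached along every merging tree.

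## 5. Appendix

Write $\mu_i=b'(\theta_i^0)$. The variables $y_i-\mu_i$ are uniformly subexponential. If $m>n$, no row is halved and Lemmas A2 and A3 are trivial, so their proofs assume $m\le n$.

### 5.1. Preliminary lemmas

**Lemma A1.** *For each subset, with probability $1-O(n^{-2})$, the forecasts of Scheme 1 satisfy $\sum_i(t_i-\theta_i^0)^2\le C\Gamma^2H$.*

*Proof.* **Reduction to bounded responses.** Take $\Gamma_0=C\log n$ with $C$ large. Using extra randomization, enlarge $\{|y_i-\mu_i|>\Gamma_0\}$ to an event of probability exactly $n^{-3}$. On that event, replace $y_i$ by its conditional mean. The new variable has mean $\mu_i$ and, by the exponential tail, lies within $\Gamma_0+1$ of it. With probability at least $1-n^{-2}$ no response changes. We may therefore assume $|y_i-b'(t)|\le\Gamma$ for all $t\in\Theta$.

**Two uniform bounds.** Put

$$Q_i(\beta)=\sum_{l\le i}d_l(\beta)^2,\qquad E_i=\sum_{l\le i}(t_l-\theta_l^0)^2 .$$

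With probability $1-O(n^{-4})$, for all $i$ and all $\beta\in\mathcal H$,

$$\Big|\sum_{l\le i}d_l(y_l-\mu_l)\Big|\le\frac\gamma8Q_i+\frac H\eta,\qquad |\hat Q_i-Q_i|\le\frac{Q_i+1}2. \tag{5}$$

For the first bound, apply Ville's inequality to the supermartingales $\exp\{\pm\eta\sum_{l\le i} d_l(y_l-\mu_l)-\eta^2\Gamma^2Q_i/2\}$. The failure probability is at most $2e^{-H}$ for each $\beta$.

For the second, fix $\beta$. Each $d_i$ is determined before $\zeta_i$ is drawn. Inserting independent Brownian bridges therefore gives $\sum_{l\le i}d_l\zeta_l=r^{-1/2}W(Q_i)$, where $W$ is a standard Brownian motion in $\mathbb R^r$. Doob's inequality and the chi-squared moment generating function give

$$P\Big(\sup_{t\le2^j}\big|\|W(t)\|_2^2/r-t\big|>2^j/4\Big)\le2e^{-cr}.$$

Since $Q_i\le n^6$, only $O(\log n)$ values $j\ge0$ are needed. A union bound over $j$ and $\mathcal H$ proves (5) for large $C_0$.

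Now

$$Z_i=\sum_{l\le i} d_l(y_l-\mu_l)+\sum_{l\le i} d_l\{\mu_l-b'(t_l)\},$$

and the last sum is at most $\sigma_+\sqrt{Q_iE_i}$. So (5) gives, for every $\beta\in\mathcal H$,

$$Z_i-\gamma\hat Q_i\le-\gamma Q_i/4+C_1(\Gamma^2H+E_i). \tag{6}$$

Choose $\beta^\dagger\in\mathcal H$ with $\|\beta^\dagger-\beta^0\|_1\le1/n$. At $\beta^\dagger$ we have $Q_i\le2E_i+2$ and $\hat Q_i\le3E_i+4$, and the last sum is at least $\sigma_-E_i-C$. As $\gamma=\sigma_-/7$,

$$Z_i(\beta^\dagger)-\gamma\hat Q_i(\beta^\dagger)\ge\sigma_-E_i/2-C_2\Gamma^2H. \tag{7}$$

The constants $C_1,C_2$ do not depend on $C_0$.

**A supermartingale.** Let $\mathcal H_i=\{\beta\in\mathcal H:\hat Q_{i-1}\le q,\ d_i^2\le2q\}$. For $\beta\in\mathcal H_i$, put $u=2\eta\gamma d_i^2/r\le1$. Integrating over $\zeta_i$ gives

$$E_{\zeta_i}e^{-\eta\gamma(\hat Q_i-\hat Q_{i-1})}=(1+u)^{-r/2}\exp\Big(\frac{\eta\gamma\hat Q_{i-1}u}{1+u}\Big)\le e^{-ru/8}=e^{-\eta^2\Gamma^2d_i^2}.$$

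Here we used $\log(1+u)\ge u/(1+u)$ and $\eta\gamma\hat Q_{i-1}\le r/4$.

Next, for $|z|\le\Gamma$ and every real $d$,

$$\exp(\eta dz-\eta^2\Gamma^2d^2)\le1+\eta[d]z .$$

Indeed, the exponent is concave in $d$ and has its maximum within the clipping range, so clipping does not decrease it. Then use $e^{a-a^2}\le1+a$ for $|a|\le1/2$.

Define

$$\Phi_i=1+\sum_{\beta\in\mathcal H}\omega_i(\beta),\qquad \Psi_i=1+\sum_{\beta\in\mathcal H_i}e^{\eta(Z_i-\gamma\hat Q_i)}.$$

Since $1+\eta[d]z\ge0$, the two inequalities yield

$$E(\Psi_i\mid\text{past})\le\Phi_{i-1}+\eta F_i(t_i)\{\mu_i-b'(t_i)\}\le\Phi_{i-1}.$$

The last step follows from the choice of $t_i$ and $\theta_i^0\in\Theta$. By Ville's inequality, with probability at least $1-n^{-3}$,

$$\prod_{l\le i}\Psi_l/\Phi_{l-1}\le n^3\quad\text{for all }i. \tag{8}$$

**Induction.** Assume (5) and (8), and set $C_3=2(C_2+4/\gamma)/\sigma_-$. Suppose $E_{i-1}\le C_3\Gamma^2H$. Then $E_l\le C_3\Gamma^2H+|\Theta|^2$ for all $l\le i$. Also $q\ge C_0\Gamma^2H/\gamma^2$.

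If $\beta\notin\mathcal H_l$, then (5) gives $Q_l\ge q/2$. For large $C_0$, (6) then gives

$$\omega_l(\beta)\le e^{-\eta\gamma q/16}=e^{-r/64}\le e^{-H}.$$

Thus $\Phi_l\le(1+n^{-4})\Psi_l$ for $l\le i$, and (8) implies $\Phi_i\le4n^3|\mathcal H|\le e^H$.

Since $\hat Q_i(\beta^\dagger)\le3E_i+4\le q$, the indicator in $\omega_i(\beta^\dagger)$ equals one. The left side of (7) is therefore at most $H/\eta$. This gives $E_i\le C_3\Gamma^2H$. ∎

**Lemma A2.** *Let $\beta^\star$ be a function of $y$ with $\|X(\beta^\star-\beta^0)\|_2^2=O_p(s)$. In either scheme, $e=\nabla\tilde L(\beta^\star)-\nabla L(\beta^\star)$ satisfies*

$$\|e\|_\infty=O_p(\epsilon_n\sqrt{n\log p}),\qquad \|e_{\mathcal A}\|_2=O_p(\epsilon_n\sqrt{ns}).$$

*Proof.* Row $i$ is scheduled for a nonrandom number $l_i$ of halvings, with $2^{l_i}\le2n/m$. Its squared weights before these halvings have expected sum $\sum_{l<l_i}2^l=2^{l_i}-1$.

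For a fixed collection of scheduled halvings, define the cost $V(\beta)=\sum w^2(x_i^T\beta-t)^2$, and let $e(\beta)$ be the sum of the changes (2). Let $\beta$ depend on $y$ only. Given $y$ and the $\zeta_i$, each coordinate $e_j$ is a sum of fair signs with predictable coefficients, whose squares total at most $\sigma_+^2V$. Stopping before the cost exceeds $a$, the exponential martingale inequality and orthogonality of increments give

$$P(|e_j|>\sigma_+\sqrt{2au},\ V\le a)\le2e^{-u},\qquad E\{e_j^2\mathbf 1(V\le a)\}\le\sigma_+^2a. \tag{9}$$

It thus suffices to show that the total cost satisfies $V(\beta^\star)=O_p(n\epsilon_n^2)$. We have

$$V(\beta^\star)\le2V(\beta^0)+2\sum w^2\{x_i^T(\beta^\star-\beta^0)\}^2 .$$

Given $y$, the last sum has mean at most $(2n/m)\|X(\beta^\star-\beta^0)\|_2^2$, so it is $O_p(ns/m)$. It remains to bound $V(\beta^0)$.

*Scheme 1.* The forecasts do not depend on the signs. Given the forecasts, $V(\beta^0)$ has mean at most

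$$\sum_k\frac{2n_k}m\sum_{i\in\text{subset }k}(t_i-\theta_i^0)^2 .$$

By Lemma A1 and a union bound over the $K\le n$ subsets, this is $O(n\Gamma^2H/m)$ with probability tending to one. Hence $V(\beta^0)=O_p(n\epsilon_n^2)$.

*Scheme 2.* Call the sum of two blocks of equal level a *node*. A node $v$ accounting for $N$ observations has rows of weight $N/(2m)$ and a loss $\tilde L_v$. Let $V_v$ and $e_v$ refer to all halvings below $v$, evaluated at $\beta^0$. Then

$$\nabla\tilde L_v(\beta^0)=e_v-\sum x_i(y_i-\mu_i),$$

where the sum runs over the $N$ observations. Put $u=4\log(np)$. Bernstein's inequality, (9) and a union bound show that, with probability tending to one, every node satisfies

$$V_v\le N\ \Longrightarrow\ \|\nabla\tilde L_v(\beta^0)\|_\infty\le C\sqrt{Nu}. \tag{10}$$

Since $\tilde L_v(\check\beta)\le\tilde L_v(\beta^0)$,

$$\frac{\sigma_-}2\sum_iw_i\{x_i^T(\check\beta-\beta^0)\}^2\le2R\,\|\nabla\tilde L_v(\beta^0)\|_\infty .$$

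So a node with $V_v\le N$ incurs cost at most $CRN^{3/2}\sqrt u/m$ when it is halved.

We argue by induction on the level. Below $v$ there are at most $N/N'$ nodes of each dyadic size $N'<N$. Summing their costs gives $V_v\le C'NR\sqrt{Nu}/m$, which is at most $N$ because $m\gg m_0$. Hence (10) applies at every node. The same sum over all nodes gives $V(\beta^0)\le C'nR\sqrt{nu}/m=O(n\epsilon_n^2)$. ∎

**Lemma A3.** *With probability tending to one, the final weights satisfy $\sum_iw_i(x_i^Tv)^2\ge\|Xv\|_2^2/2$ for all $v$ in the cone of B2.*

*Proof.* We use the chaining argument of Rudelson and Vershynin (2008). The final weights are independent, have mean one, and are at most $2n/m$. Let

$$\varrho=4\sqrt{s/\kappa},\qquad T=\{v:\|Xv\|_2^2\le n,\ \|v\|_1\le\varrho\},\qquad U=\sup_{v\in T}\Big|\sum_i(w_i-1)(x_i^Tv)^2\Big|.$$

By symmetrization, $EU\le2E\sup_T|\sum_i\xi_iw_i(x_i^Tv)^2|$ with new independent signs $\xi_i$. Given the weights, this process is subgaussian for the metric

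$$2\{(2n/m)(n+U)\}^{1/2}\,\|X(v-v')\|_\infty .$$

Each $v\in T$ is the mean of a random vector that is either zero or $\pm\varrho$ times a coordinate vector. By Hoeffding's inequality, some average of $O(\varrho^2a^{-2}\log n)$ such vectors is within $a$ of $v$ in $\|X\cdot\|_\infty$. The metric entropy at radius $a\le\varrho$ is therefore $O(\varrho^2a^{-2}\log n\log p)$.

Chaining from radius $\varrho$ down to $1/n$ leaves a remainder of mean $O(\varrho)$. Hence

$$EU\le C\varrho+C\varrho\,(\log^3n\log p)^{1/2}\{(n/m)(n+EU)\}^{1/2}.$$

As $m\gg m_0$, this forces $EU=o(n)$. By B2, every nonzero vector in the cone lies in $T$ once it is scaled to $\|Xv\|_2^2=n$. ∎

The last lemma is the usual expansion for $s^2=o(n)$; compare Portnoy (1988). Let $\hat\beta^o$ minimize $L$ over vectors supported on $\mathcal A$. Put $\varepsilon=y-\mu$, and let $\beta^L$ be supported on $\mathcal A$ with $\beta^L_{\mathcal A}=\beta^0_{\mathcal A}+B^{-1}X_{\mathcal A}^T\varepsilon$.

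**Lemma A4.** *Under the conditions of Theorem 1, $\|X(\hat\beta^o-\beta^L)\|_2=o_p(1)$, $\|X(\hat\beta^o-\beta^0)\|_2^2=O_p(s)$, and*

$$\|\hat\beta^o-\beta^0\|_\infty+\|\nabla L(\hat\beta^o)\|_\infty/n=O_p(\sqrt{\log p/n}).$$

*With probability tending to one, $\hat\beta^o$ is the maximum likelihood estimator on $\mathcal A$ for the original $b$.*

*Proof.* Since $\lambda_{\min}(B)\ge cn$, each $x_i^T(\beta^L-\beta^0)$ is a linear form in $\varepsilon$ with squared coefficient norm $O(s/n)$. Its fourth moment is $O(s^2/n^2)$. Write

$$b'(X\beta^L)=\mu+\Sigma X(\beta^L-\beta^0)+\delta .$$

As $b''$ is Lipschitz, $E\|\delta\|_2^2=O(s^2/n)=o(1)$. Moreover $\nabla_{\mathcal A}L(\beta^L)=X_{\mathcal A}^T\delta$, so strong convexity gives $\sigma_-\|X(\hat\beta^o-\beta^L)\|_2\le\|\delta\|_2$. The first two claims follow.

Consequently $y-b'(X\hat\beta^o)$ equals $(I-\Sigma X_{\mathcal A}B^{-1}X_{\mathcal A}^T)\varepsilon$ up to $o_p(1)$ in Euclidean norm. Up to $o_p(\sqrt n)$, uniformly in $j$, both $\nabla_jL(\hat\beta^o)$ and $n(\hat\beta_j^o-\beta^0_j)$ are then linear forms $u^T\varepsilon$.

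In each case $u$ is, up to sign, a column of $X$ or zero, plus a vector $X_{\mathcal A}c$ of norm $O(\sqrt n)$. By B2, $\|c\|_2=O(1)$. So $\|u\|_2=O(\sqrt n)$ and $\|u\|_\infty=O(\sqrt s)$. Bernstein's inequality bounds the maximum of these forms by $O_p(\sqrt{n\log p}+\sqrt s\log p)$. Since $s\beta_*^2=O(1)$, condition (4) gives $s\log p=o(n)$, which proves the third claim.

Finally, $\|X(\hat\beta^o-\beta^0)\|_\infty=O_p(s/\sqrt n)=o_p(1)$. All fitted predictors are thus interior to $\Theta$ with probability tending to one, and $\hat\beta^o$ solves the original likelihood equations. ∎

### 5.2. Proof of Theorem 1

Let $\tilde\beta^o$ minimize $\tilde L$ over vectors supported on $\mathcal A$. Put $\Delta=\tilde\beta^o-\hat\beta^o$, and apply Lemma A2 with $\beta^\star=\hat\beta^o$. Since $\nabla_{\mathcal A}\tilde L(\hat\beta^o)=e_{\mathcal A}$,

$$\sigma_-\sum_iw_i(x_i^T\Delta)^2\le\|e_{\mathcal A}\|_2\|\Delta\|_2 .$$

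With Lemma A3 and B2, this gives

$$\kappa n\|\Delta\|_2^2\le\|X\Delta\|_2^2\le2\sum_iw_i(x_i^T\Delta)^2=O_p(\epsilon_n^2s). \tag{11}$$

As $\sum_iw_i=O_p(n)$, the Cauchy–Schwarz inequality yields

$$\|\nabla\tilde L(\tilde\beta^o)-\nabla\tilde L(\hat\beta^o)\|_\infty\le\sigma_+\sum_iw_i|x_i^T\Delta|=O_p(\epsilon_n\sqrt{ns}).$$

Combine these bounds with Lemmas A2 and A4 and condition (4). With probability tending to one, $\tilde\beta^o$ has the signs of $\beta^0$, and

$$\|\nabla\tilde L(\tilde\beta^o)\|_\infty\le n\lambda/2,\qquad \min_{j\in\mathcal A}|\tilde\beta^o_j|>2\tau. \tag{12}$$

It remains to show that (3) finds $\tilde\beta^o$; the argument follows Zhang (2013). Suppose the symmetric difference $F=S\triangle\mathcal A$ has at most $s$ elements, as it does initially. Let $\tilde\beta^o+v$ be any point whose objective is at most that of $\tilde\beta^o$. The gradient at $\tilde\beta^o$ vanishes on $\mathcal A$, so (12) gives

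$$\frac{\sigma_-}{2n}\sum_iw_i(x_i^Tv)^2+\frac\lambda2\|v_{(\mathcal A\cup S)^c}\|_1\le\lambda\|v_F\|_1 .$$

Thus $\|v\|_1\le(\sqrt2+2)\sqrt s\,\|v\|_2$, and Lemma A3 gives $\|v\|_2\le C\lambda\sqrt{|F|}$. In particular, a minimizer exists.

By (12), every index misclassified by the next set $S$ has $|v_j|>\tau$. There are at most $C^2\lambda^2|F|/\tau^2\le|F|/2$ such indices. After $\lfloor\log_2s\rfloor+1$ rounds $F$ is empty, and every later iterate equals $\tilde\beta^o$. Hence $\hat\beta^{(c)}=\tilde\beta^o$. The same argument with all $w_i=1$ gives $\hat\beta^{(a)}=\hat\beta^o$. ∎

The SCAD and MCP penalties have slope $\lambda$ at zero and are flat beyond a fixed multiple of $\lambda$. So (12) and strong convexity on $\mathcal A$ also prove the remark after Theorem 2.

### 5.3. Proof of Theorem 2

Part (i) follows from (11), Lemma A4 and B2.

For (ii), $\epsilon_n^2s\to0$, so (11) gives the first claim. With Lemma A4, it also gives

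$$DB^{1/2}(\hat\beta^{(c)}_{\mathcal A}-\beta^0_{\mathcal A})=DB^{-1/2}X_{\mathcal A}^T\varepsilon+o_p(1).$$

The leading term has covariance $\phi DD^T$. Its coefficient vectors have norm $O(\sqrt{s/n})$ and a bounded sum of squared norms. The $\varepsilon_i$ have bounded third moments, so Lyapunov's theorem applies. ∎

### 5.4. Proof of Theorem 3

We reduce from the index problem (Kremer et al., 1999). By Hoeffding's inequality there is an $(n/2)\times p$ sign matrix $Y$ for which all entries of $2Y^TY/n-I$ are $O(\sqrt{\log p/n})$. Let $h=s-1$ and write $Y=(Y_1,Y_2)$, where $Y_1$ has $h$ columns.

For a sign matrix $\Xi$ with columns $\xi_1,\dots,\xi_{p-h}\in\{\pm1\}^h$ and an index $J\le p-h$, set

$$X=\begin{pmatrix}Y_1&Y_1\Xi/(12h)\\0&Y_2\end{pmatrix},\qquad \beta^0=\begin{pmatrix}-\xi_J/(12h)\\ \mathbf e_J\end{pmatrix},$$

where $\mathbf e_J$ is a coordinate vector. The two row blocks are the two subsets. The predictors are 0 in the first and $\pm1$ in the second, so B1 holds.

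For $v=(v_1,v_2)$ in the cone of B2, let $u=v_1+\Xi v_2/(12h)$. Then $\|u\|_1\le\|v\|_1$ and

$$\|u-v_1\|_2\le\|v\|_1/(12\sqrt h)\le\|v\|_2/2 .$$

Since $s^2\log p=o(n)$,

$$\|Xv\|_2^2/n\ge\tfrac12(\|u\|_2^2+\|v_2\|_2^2)-o(1)\|v\|_2^2\ge\|v\|_2^2/9 .$$

Draw $\Xi$ and $J$ independently and uniformly, and fix the best value of any shared randomness. The first subset, and hence the message $M$, is independent of $J$. Given $J$, the second subset is independent of $(\Xi,M)$. Recovering the signs recovers $\xi_J$. Independence of the columns and Fano's inequality, averaged over $J$, give

$$\ell\ge\sum_jI(\xi_j;M)\ge(p-h)\{h-0.82-\tfrac14\log_2(2^h-1)\}\ge\frac{(p-h)h}6\ge\frac{sp}{24}.\qquad ∎$$

### 5.5. Proof of Theorem 4

The message will have to encode all interactions of order $s$. Related bounds for frequency sketches are in Liberty et al. (2016).

Let $X$ have independent fair signs as entries. Let $\mathcal A$ be uniform over the $P=\binom ps$ sets of size $s$, and let $\beta^0=a\mathbf 1_{\mathcal A}$. Write

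$$\psi(t)=\frac{e^t}{1+e^t},\qquad z_i=\sum_{j\in\mathcal A}x_{ij},\qquad \chi_S(x)=\prod_{j\in S}x_j .$$

In the expansion of $z_i\psi(az_i)$ in the functions $\chi_S(x_i)$, $S\subset\mathcal A$, the coefficient of $\chi_{\mathcal A}$ is $s\psi^{(s-1)}(0)a^{s-1}+O(a^{s+1})$. All odd derivatives of $\psi$ at zero are nonzero. Fix a small $a\in(0,1/s]$ for which this coefficient is nonzero. B1 holds with $\Theta=[-2,2]$. B2 holds with probability tending to one by Hoeffding's inequality, as above.

Assign row $i$ to the first subset if $y_i=0$ and an independent coin of probability $1/[4\{1-\psi(az_i)\}]$ succeeds. The assignment probability is $1/4$ whatever $x_i$ and $\mathcal A$ are. Given the assignments, the first subset consists of uniform sign vectors with zero responses, independent of $\mathcal A$ and of the second subset.

Let $T_S=n^{-1/2}\sum\chi_S(x_i)$, summed over the first subset. Append to the message all $T_S$ with $|S|<s$. Its length becomes $\ell'=\ell+O(p^{s-1}\log n)$. Also reveal $\mathcal A$ to the receiver.

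By the classical expansion of the maximum likelihood estimator in fixed dimension, the assumed estimator determines $n^{-1/2}\sum_{i=1}^nz_i\{y_i-\psi(az_i)\}$ up to $o_p(1)$. After subtracting the second subset and the lower-order terms, it determines $T_{\mathcal A}$ up to $o_p(1)$. Since $T_{\mathcal A}$ tends in law to $N(0,1/4)$, its sign is guessed correctly with probability tending to one.

Let $\sigma_S(M)\in[-1,1]$ be the mean guess when $\mathcal A=S$, given the message, the assignments and any shared randomness. As $ET_{\mathcal A}^2\le1$, for large $p$ we have

$$E\sum_{|S|=s}\sigma_S(M)T_S\ge cP .$$

Condition on the assignments and the shared randomness. For fixed $\sigma\in[-1,1]^P$, the variable $\sum_S\sigma_ST_S$ is a sum of independent centered terms. They are bounded by $P/\sqrt n\le1$ and have total variance at most $P$. Its moment generating function at $t\in(0,1]$ is therefore at most $e^{t^2P}$.

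There are at most $2^{\ell'}$ messages, so the maximal inequality gives $cP\le\ell'/t+tP$. Taking $t=\min(1,c/2)$ yields $\ell'\ge c'P$, and hence $\ell\ge c_sp^s$. ∎
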